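\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\mathtt{nnz}}
\newcommand{\diag}{\mathtt{diag}}
\newcommand{\range}{\mathtt{range}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}[1]{\|#1\|_{S_p}}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal deterministic updating of the truncated SVD\\
of matrices that gain both rows and columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
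We study how to maintain the rank-$k$ truncated Singular Value Decomposition (SVD) of a matrix $A$ that receives rows and columns in arbitrary order, each of which is read once. The classical updating schemes can have unbounded relative error, and Frequent Directions accepts only rows. We present a deterministic projection scheme that accepts both kinds of update. For an $m\times n$ matrix it stores $O(\ell(m+n))$ numbers, and at every moment it holds a matrix $S$ with $\|A-S\|_2^2\le\|A-A_k\|_F^2/(\ell-k)$ for all $k<\ell$. This is the bound of Frequent Directions, with the same constant. We then prove that, for rank-$k$ approximation within a factor $1+\eps$ in any Schatten norm, the scheme has optimal memory among deterministic one-pass algorithms, up to a constant and the word length. In the Frobenius norm, order $k/\eps^2$ stored vectors are necessary and sufficient. Order $k/\eps$ is enough when only rows arrive, so growth in both dimensions is strictly harder.
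\end{abstract}

\section{Introduction}

Let a matrix $B$ be replaced, again and again, by
\begin{equation}\label{eq:update}
A=\begin{pmatrix}B\\E\end{pmatrix}\qquad\text{or}\qquad A=\begin{pmatrix}B&E\end{pmatrix},
\end{equation}
where $E$ holds new rows or new columns. We want an accurate rank-$k$ truncated SVD of the current matrix to be available at all times. Both kinds of update occur in the main applications. A term-document matrix gains terms and documents \cite{BDO,ZS}, a rating matrix gains users and items, and a kernel or adjacency matrix gains a row and a column with each new point.

Kalantzis, Kollias, Ubaru, Nikolakopoulos, Horesh and Clarkson \cite{KKU} treat \eqref{eq:update} by Rayleigh--Ritz projection. They point out that replacing $B$ by its truncated SVD, as the classical schemes do, can be inaccurate for general matrices, and their experiments show the error growing as updates accumulate. Their remedy is to solve linear systems with the old matrix, and their bounds concern one update that starts from exact singular vectors. This leaves a basic question. Can an updating scheme be accurate for every matrix and every sequence of row and column updates, without returning to $B$, and how much must it store?

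When only rows arrive, Frequent Directions \cite{Lib,GP,GLPW} answers this question. Random linear sketches \cite{CW,BWZ} handle both kinds of update, with some probability of failure, provided that the data do not depend on the sketch. That proviso matters in a recommender system, whose new data depend on its earlier output. We answer the question for deterministic schemes, which need no such assumption.

\subsection{Contributions.}

\begin{enumerate}\itemsep0pt
\item We give a deterministic one-pass scheme for interleaved rows and columns that attains the error bound of Frequent Directions (Theorem \ref{thm:main}). The bound involves no spectral gap, no condition number and no count of updates. The scheme also computes a certificate of its own error.
\item We show that it yields a rank-$k$ SVD within a factor $1+\eps$ of optimal in the Schatten $p$-norm while storing $O((m+n)\Lambda_p)$ numbers (Corollary \ref{cor:schatten}). Here, with $d=\min(m,n)$,
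\begin{equation}\label{eq:Lambda}
\Lambda_p=\begin{cases}\min\{d,\ k\,\eps^{-p}\},&1\le p\le2,\\[2pt]
\min\{d,\ k^{2/p}d^{\,1-2/p}\eps^{-2}\},&2\le p\le\infty.\end{cases}
\end{equation}
\item We prove that every deterministic one-pass scheme needs $\Omega((m+n)\Lambda_p)$ bits (Theorem \ref{thm:lower}). For $p=2$ this separates two-sided growth from row updates, and deterministic schemes from randomized ones.
\item We show that one final access to $A$, of the kind used in \cite{KKU}, lowers the number of stored vectors in the Frobenius norm from order $k/\eps^2$ to order $k/\eps$ (Proposition \ref{pro:pass}).
\end{enumerate}

\section{Background and notation}

The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros, and $M_k$ is a rank-$k$ truncated SVD of $M$. We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $\Sp{M}$ for the Schatten $p$-norm, and $\nnz(M)$ for the number of nonzero entries. A contraction is a matrix of spectral norm at most one. The current matrix is $A\in\CC^{m\times n}$, and $d=\min(m,n)$.

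We start from a matrix with no rows or no columns. Each \emph{insertion} is an update \eqref{eq:update} in which $E$ is one row or one column. An initial matrix, or a block of rows or columns, is inserted one vector at a time. A \emph{one-pass scheme} sees $E$ only when it is inserted. A deterministic scheme \emph{uses $s$ bits} if its state after each insertion takes at most $2^s$ values. In the lower bound, the new state may be any function of the old state, the inserted vector and the time.

\subsection{Related work.}

The scheme of Zha and Simon \cite{ZS} replaces $B$ in \eqref{eq:update} by its current rank-$k$ approximation and truncates the result. Cheaper variants are given in \cite{Brand,VS}, and Deng et al.\ \cite{Deng} produce the same output in time governed by $\nnz(E)$. The relative error of this rule is unbounded even for rows \cite{GP}: after $k$ long orthogonal rows, a shorter row orthogonal to them is discarded however often it is repeated. The first variant in \cite{KKU} behaves in the same way on this example. The second variant enlarges the projection space using a resolvent of $BB^H$.

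Frequent Directions \cite{Lib,GP,GLPW} avoids this failure by shrinking the singular values that it keeps. It maintains a matrix $R$ with $O(\ell)$ rows such that $0\preceq A^HA-R^HR\preceq\frac{\|A-A_k\|_F^2}{\ell-k}I$. Its memory $O(nk/\eps)$ for $(1+\eps)$-approximation of a row stream is optimal up to the word length \cite{Woo}. It has no rule for a new column. One cannot simply sketch the rows and the columns as two separate zero-padded streams, because the triangular parts of a rank-one matrix can have full rank. Merging summaries along a tree, as in \cite{FSS}, incurs an error that grows with the depth of the tree.

Random linear sketches accept arbitrary additive updates \cite{CW,TYUC,Nak}. For data independent of the sketch, Boutsidis, Woodruff and Zhong \cite{BWZ} reach a factor $1+\eps$ in the Frobenius norm with $O((m+n)k/\eps)+\mathrm{poly}(k/\eps)$ numbers. This matches the lower bound of \cite{CW} up to the word length and the additive term. We know of no earlier deterministic one-pass scheme with a relative error bound for both kinds of update. Table \ref{tab:compare} summarizes the comparison.

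\begin{table}[ht]
\centering\small
\caption{\it Order of the number of stored vectors for a factor $1+\eps$ in the Frobenius norm, in large dimension.}\label{tab:compare}
\vspace{4pt}
\begin{tabular}{lcccc}
\toprule
Scheme&Rows and columns&One pass&Deterministic&Stored vectors\\
\midrule
\cite{ZS,Deng}&yes&yes&yes&no guarantee\\
\cite{KKU}, first variant&yes&no&yes&no guarantee\\
Frequent Directions \cite{GLPW}&no&yes&yes&$k/\eps$\\
Linear sketch \cite{BWZ}&yes&yes&no&$k/\eps$\\
Algorithm \ref{alg:main}&yes&yes&yes&$k/\eps^2$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{A two-sided projection viewpoint}

Projection schemes look for matrices $Z$ and $W$ whose ranges nearly contain the leading left and right singular vectors of $A$. We ask for less. Suppose that we know both of the one-sided projections
\[
R=Z^HA,\qquad C=AW.
\]
Then we also know the matrix
\begin{equation}\label{eq:S}
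S=ZR+(I-ZZ^H)CW^H,\qquad\text{and}\qquad A-S=(I-ZZ^H)\,A\,(I-WW^H).
\end{equation}
So it is enough to control the part of $A$ that $Z$ and $W$ \emph{both} miss. Neither has to be accurate alone. For orthonormal $Z$ and $W$, the map $A\mapsto S$ is the tangent-space projection of dynamical low-rank approximation \cite{KL}. Our $Z$ and $W$ will be contractions.

The form \eqref{eq:S} suits both kinds of update. When a row arrives we replace $Z$ by $\diag(Z,1)$, as in \cite{ZS,KKU}, and leave $W$ alone. The new row may be orthogonal to $\range(W)$, but $Z$ captures it, and the error in \eqref{eq:S} only gains a zero row. Moreover, $R$ and $C$ can be updated exactly from the new row. Columns are treated symmetrically. The stored data are thus always exact projections of the true matrix, and no approximation is fed back into them.

\subsection{The proposed algorithm.}

It remains to keep $Z$ and $W$ narrow. Fix an integer $\ell\ge1$. For a positive semidefinite matrix $G$ of order $2\ell$, with eigenvalues $g_1\ge\cdots\ge g_{2\ell}$ and orthonormal eigenvectors $f_1,\ldots,f_{2\ell}$, define $[T,\delta]=\mathtt{shrink}(G)$ by
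\[
\delta=g_\ell,\qquad T=[t_1f_1,\ldots,t_\ell f_\ell],\qquad t_i=\sqrt{1-\delta/g_i},
\]
with $t_i=0$ when $g_i=0$. This is the shrinkage rule of Frequent Directions. The matrix $T$ is a contraction, and
\begin{equation}\label{eq:shrink}
\text{for } D=(I-TT^H)^{1/2},\quad\text{the eigenvalues of } DGD \text{ are } \min(g_i,\delta),\quad i=1,\ldots,2\ell.
\end{equation}
Algorithm \ref{alg:main} applies this rule to the part of one projection that the other misses, that is, to $G=R(I-WW^H)R^H$ or $G=C^H(I-ZZ^H)C$.

\begin{algorithm}[ht]
\caption{Two-sided update. Initially $Z$ and $W$ have no columns and $\Delta=0$.}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} $Z,\ W,\ R=Z^HB,\ C=BW,\ \Delta$, and a new row or column $E$
\State {\bf Output:} $Z,\ W,\ R=Z^HA,\ C=AW,\ \Delta$
\If{$E$ is a row}
\State $Z\gets\diag(Z,1)$,\quad $R\gets\left(\begin{smallmatrix}R\\E\end{smallmatrix}\right)$,\quad $C\gets\left(\begin{smallmatrix}C\\EW\end{smallmatrix}\right)$
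\Else
\State $W\gets\diag(W,1)$,\quad $C\gets(C\ \ E)$,\quad $R\gets(R\ \ Z^HE)$
\EndIf
\If{$Z$ has $2\ell$ columns}\Comment{left compression}
\State $[T,\delta]=\mathtt{shrink}\big(RR^H-(RW)(RW)^H\big)$
\State $Z\gets ZT$,\quad $R\gets T^HR$,\quad $\Delta\gets\Delta+\delta$
\EndIf
\If{$W$ has $2\ell$ columns}\Comment{right compression}
\State $[T,\delta]=\mathtt{shrink}\big(C^HC-(Z^HC)^H(Z^HC)\big)$
\State $W\gets WT$,\quad $C\gets CT$,\quad $\Delta\gets\Delta+\delta$
\EndIf
\end{algorithmic}
\end{algorithm}

The four matrices hold at most $4\ell(m+n)$ numbers, and an insertion costs $O(\ell(m+n))$ operations, amortized. For sparse data the cost can be reduced to $O((\ell\,\nnz(E)+\ell^2)\log(m+n))$, at the price of a logarithmic factor in memory. Both counts are derived in the Supplementary Material.

\subsection{The error bound.}

\begin{theorem}\label{thm:main}
After any sequence of row and column insertions, the matrix $S$ in \eqref{eq:S} and the number $\Delta$ computed by Algorithm \ref{alg:main} satisfy, for every $0\le k<\ell$,
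\[
\|A-S\|^2\ \le\ \Delta\ \le\ \frac{\|A-A_k\|_F^2}{\ell-k},
\qquad
\|A-S\|_F^2\ \le\ \frac{\ell}{\ell-k}\,\|A-A_k\|_F^2 .
\]
\end{theorem}

\begin{proof}
Fix the final matrix $A$. Every step leaves $Z$ and $W$ contractions, so $P=I-ZZ^H$ and $Q=I-WW^H$ always lie between $0$ and $I$. For a matrix $M$ of the same size as $A$, define at each moment of the run
\[
N(M)=P^{1/2}M'Q^{1/2},
\]
where $M'$ is the leading submatrix of $M$ of the size reached at that moment. Initially $N(M)$ has no entries.

Step 4 replaces $P$ by $\diag(P,0)$ and keeps $Q$, so it appends a zero row to $N(M)$. Step 6 appends a zero column. Neither changes a norm of $N(M)$.

A left compression replaces $P$ by $P+ZD^2Z^H$, where $Z$ is the matrix before compression and $D$ is as in \eqref{eq:shrink}. It therefore adds $J(M)^HJ(M)$ to $N(M)^HN(M)$, where
\[
J(M)=DZ^HM'Q^{1/2}.
\]
In the same way, a right compression adds $J(M)J(M)^H$ to $N(M)N(M)^H$, now with $J(M)=P^{1/2}M'WD$. In both cases $\|N(M)\|^2$ grows by at most $\|J(M)\|^2$, and $\|N(M)\|_F^2$ grows by exactly $\|J(M)\|_F^2$.

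Take first $M=A$. Since $Z^HA'=R$ and $A'W=C$, the squared singular values of $J(A)$ are the eigenvalues of $DGD$, where $G$ is the argument of $\mathtt{shrink}$. By \eqref{eq:shrink},
\[
\|J(A)\|^2=\delta,\qquad\|J(A)\|_F^2\ge\ell\delta.
\]
Take next $M=K:=A-A_k$. Every submatrix of $A_k$ has rank at most $k$, so $J(A)-J(K)$ has rank at most $k$. The Eckart--Young theorem gives $\|J(K)\|_F^2\ge\|J(A)\|_F^2-k\delta$. Summing over all compressions, we have at the end of the run
\[
\|N(A)\|^2\le\Delta,\qquad
\ell\Delta\le\|N(A)\|_F^2\le\|N(K)\|_F^2+k\Delta\le\|K\|_F^2+k\Delta.
\]
Hence $\Delta\le\|K\|_F^2/(\ell-k)$ and $\|N(A)\|_F^2\le\frac{\ell}{\ell-k}\|K\|_F^2$. The claims follow because $A-S=P^{1/2}N(A)Q^{1/2}$.
\end{proof}

In particular, a matrix of rank less than $\ell$ is reproduced exactly. If $A$ is Hermitian, then $(S+S^H)/2$ obeys the same bounds, which covers growing kernel and adjacency matrices. The stored data are only ever multiplied by contractions, so they can also be rounded safely.

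\begin{proposition}\label{pro:round}
Let $A$ be the final matrix and $\eta\le1/(m+n)$. Suppose that after each insertion $Z$ and $W$ are perturbed by at most $\eta$ in norm and remain contractions, and that $R$ and $C$ are perturbed by at most $\eta\|A\|$. Let $\mathtt{shrink}$ treat negative eigenvalues as zero. Then, for every $k<\ell$,
\[
\|A-S\|^2\le\frac{\|A-A_k\|_F^2}{\ell-k}+O\big((m+n)^2\eta\big)\|A\|^2 .
\]
\end{proposition}
\begin{proof}See the Supplementary Material.\end{proof}

\section{Building the truncated SVD}

\subsection{Using the stored data alone.}\label{sec:alone}

The matrix $S$ is a product of two factors of width less than $4\ell$, so its SVD costs $O(\ell^2(m+n))$ operations. We return $S_k$. By Theorem \ref{thm:main}, every singular triplet $(\overline\sigma_i,\overline u_i,\overline v_i)$ of $S$ satisfies the computable bounds
\[
|\sigma_i(A)-\overline\sigma_i|\le\sqrt\Delta,\qquad
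\|A\overline v_i-\overline\sigma_i\overline u_i\|\le\sqrt\Delta,\qquad
\|A^H\overline u_i-\overline\sigma_i\overline v_i\|\le\sqrt\Delta.
\]
The next proposition shows that truncation pays for this error in only $k$ directions.

\begin{proposition}\label{pro:trunc}
Let $\|A-S\|\le\gamma$ and $1\le k\le d$, and let $\Pi_k$ be an $m\times n$ matrix with $k$ singular values equal to one and the others zero. In every unitarily invariant norm,
\[
\uin{A-S_k}\le\uin{A-A_k}+4\gamma\,\uin{\Pi_k}.
\]
\end{proposition}
\begin{proof}See the Supplementary Material.\end{proof}

\begin{corollary}\label{cor:schatten}
For $1\le p\le\infty$, $0<\eps\le1$ and $1\le k\le d$, Algorithm \ref{alg:main} with a suitable $\ell=O(\Lambda_p)$ gives
\[
\Sp{A-S_k}\le(1+\eps)\Sp{A-A_k}.
\]
For $p\le2$, the choice $\ell=k+2\lceil k(4/\eps)^p\rceil$ works for all $m$ and $n$.
\end{corollary}

\begin{proof}
Put $\rho=\Sp{A-A_k}$. By Proposition \ref{pro:trunc} it suffices that $4k^{1/p}\sqrt\Delta\le\eps\rho$.

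For $p\ge2$, H\"older's inequality gives $\|A-A_k\|_F^2\le d^{\,1-2/p}\rho^2$. By Theorem \ref{thm:main} it is enough that $\ell-k\ge16k^{2/p}d^{\,1-2/p}\eps^{-2}$.

For $p\le2$, let $\ell=k+2j$. Since $\sigma_{k+j}(A)\le\rho j^{-1/p}$, we have $\|A-A_{k+j}\|_F^2\le\sigma_{k+j}(A)^{2-p}\rho^p\le\rho^2j^{1-2/p}$. Theorem \ref{thm:main}, with $k+j$ in place of $k$, gives $\sqrt\Delta\le\rho j^{-1/p}$. So $j\ge k(4/\eps)^p$ is enough.

Finally, $\ell=d+1$ always gives $\Delta=0$.
\end{proof}

If only rows arrive, $k/\eps^2$ improves to $k/\eps$ in the Frobenius norm by the argument of \cite{GP}. In that case $W$ stays empty, Algorithm \ref{alg:main} is Frequent Directions with its left factor recorded, and $0\preceq A^HA-R^HR=N(A)^HN(A)\preceq\Delta I$. Let $V$ hold the $k$ leading right singular vectors of $R$. Then $\|AV\|_F^2\ge\|R_k\|_F^2\ge\|A_k\|_F^2-k\Delta$, and therefore
\[
\|A-SVV^H\|_F^2=\|A(I-VV^H)\|_F^2+\|(A-S)V\|_F^2\le\|A-A_k\|_F^2+2k\Delta.
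\]
Section \ref{sec:lower} shows that no such improvement exists once columns are allowed.

\subsection{Exploiting one access to $A$.}

The method of \cite{KKU} chooses an orthonormal matrix $\overline Z$, reads $A$, and returns $\overline Z(\overline Z^HA)_k$. Algorithm \ref{alg:main} supplies a choice of $\overline Z$ that is accurate after any sequence of updates and requires no linear solves.

\begin{proposition}\label{pro:pass}
Let $\overline Z$ be an orthonormal basis of $\range([Z,C])$, and let $k<\ell$. Then $0\le\sigma_i(A)^2-\sigma_i(\overline Z^HA)^2\le\Delta$ for all $i$, and
\[
\|A-\overline Z(\overline Z^HA)_k\|_F^2\le\Big(1+\frac{k}{\ell-k}\Big)\|A-A_k\|_F^2.
\]
\end{proposition}

\begin{proof}
Since $\range(S)\subseteq\range(\overline Z)$, we have $\|(I-\overline Z\,\overline Z^H)A\|^2\le\Delta$. Thus $0\preceq A^HA-A^H\overline Z\,\overline Z^HA\preceq\Delta I$, and Weyl's inequality gives the first claim. The squared error equals $\|A\|_F^2-\sum_{i\le k}\sigma_i(\overline Z^HA)^2$, which is at most $\|A-A_k\|_F^2+k\Delta$.
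\end{proof}

\section{Optimality}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $1\le p\le\infty$, $0<\eps\le\eps_0$ and $1\le k\le\eps_0d$. Suppose that a deterministic one-pass scheme returns, for every sequence of insertions ending in an $m\times n$ matrix $A$, a matrix $\widehat A$ of rank at most $k$ with
\[
\Sp{A-\widehat A}\le(1+\eps)\Sp{A-A_k}.
\]
Then the scheme uses at least $c\,(m+n)\Lambda_p$ bits.
\end{theorem}

The theorem counts bits, whereas Corollary \ref{cor:schatten} counts numbers. The hard matrices satisfy $\sigma_1\le3\sigma_{k+1}$. On such matrices, Proposition \ref{pro:round} shows that $O(\log((m+n)/\eps))$ significant bits per number suffice, so the two bounds differ by at most this factor.

The proof has two parts. The first finds two row streams that the scheme confuses although they differ strongly in $k$ directions. For $p>2$ the differences must add up over many blocks of rows while the rest of the spectrum stays flat. Planting a common signal in many blocks is a familiar device in streaming lower bounds \cite{AMS}; we carry it out with a transportation inequality.

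\begin{lemma}\label{lem:collide}
There are absolute constants $a,C_1\ge1$ and an integer $C_0\ge1$ such that the following holds. Let $b$ be a positive multiple of $C_0k$, let $t\ge1$ be an integer, and let $r=tb\le n$. If a deterministic scheme uses $s$ bits and $s+1\le bn/256$, then there are real $r\times n$ matrices $X_+$ and $X_-$ that lead to the same state when inserted row by row, and
\begin{enumerate}\itemsep0pt
\item[(i)] $\|X_\pm\|\le a\sqrt t$;
\item[(ii)] $\sigma_k(X_+-X_-)\ge\sqrt t/2$;
\item[(iii)] $\Sp{X_\pm}\le a\,r^{1/p}+C_1k^{1/p}\sqrt t$ for all $p\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}See the Supplementary Material.\end{proof}

The second part is where columns matter. Append to $X$ a row $\beta v^H$ and a column $\beta u$, with unit vectors $u,v$, a zero corner entry and $\beta\gg\|X\|$. The two leading singular values become $\beta\pm|u^HXv|/2+O(\|X\|^2/\beta)$. The old matrix thus affects the best rank-one approximation to first order. With new rows of length $\beta$ alone, its effect would be of order $\|X\|^2/\beta$.

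\begin{lemma}\label{lem:border}
There is an absolute constant $C_2\ge4$ such that the following holds. Let $X_\pm$ be matrices of the same size with $\|X_\pm\|\le\kappa$ and $\sigma_k(X_+-X_-)\ge\gamma>0$. Suppose that
\[
\beta\ge C_2\kappa^2/\gamma\qquad\text{and}\qquad\Sp{X_\pm}\le k^{1/p}\beta/2.
\]
Then one can append the same $k$ rows and the same $k$ columns to $X_+$ and $X_-$, obtaining $A_+$ and $A_-$, so that every $\widehat A$ of rank at most $k$ satisfies
\[
\Sp{A-\widehat A}\ge\Big(1+\frac{\gamma}{32\beta}\Big)\Sp{A-A_k}>0
\]
for at least one $A\in\{A_+,A_-\}$.
\end{lemma}
\begin{proof}See the Supplementary Material.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By symmetry assume $d=m\le n$. Put $n'=n-k$ and $c_1=(1024a)^{-2}$. Let $b$ be the largest multiple of $C_0k$ that is at most $c_1\Lambda_p$. The hypotheses give $\Lambda_p\ge k/\eps_0$, so $b\ge c_1\Lambda_p/2$ when $\eps_0$ is small. Take $t=1$ if $p\le2$, and $t=\lfloor d/(2b)\rfloor\ge d/(4b)$ if $p>2$. Then $r=tb\le d/2\le\min(m-k,n')$.

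Suppose that $s+1\le bn'/256$, and take $X_\pm$ of size $r\times n'$ from Lemma \ref{lem:collide}. We apply Lemma \ref{lem:border} with
\[
\kappa=a\sqrt t,\qquad\gamma=\sqrt t/2,\qquad\beta=\sqrt t/(128\eps).
\]
Its first hypothesis holds for small $\eps_0$. The second reads
\begin{equation}\label{eq:need}
\Sp{X_\pm}\le k^{1/p}\sqrt t/(256\eps).
\end{equation}
For $p\le2$, property (i) gives $\Sp{X_\pm}\le ab^{1/p}\le a\sqrt{c_1}\,k^{1/p}/\eps$, which implies \eqref{eq:need}. For $p>2$ we have $t\ge d/(4b)\ge\eps^2(d/k)^{2/p}/(4c_1)$, so
\[
a\,r^{1/p}\le2a\sqrt{c_1}\,k^{1/p}\sqrt t/\eps=k^{1/p}\sqrt t/(512\eps).
\]
Then \eqref{eq:need} follows from (iii) once $\eps_0\le1/(512C_1)$.

Continue both streams with the rows and columns of Lemma \ref{lem:border}, and then with zero rows until the size is $m\times n$. The scheme returns the same matrix for both. Deleting the padding rows from that matrix increases neither its rank nor its error. For one of the streams the approximation factor is therefore at least $1+\gamma/(32\beta)=1+2\eps$, a contradiction. Hence $s+1>bn'/256\ge c_1n\Lambda_p/1024$. Since $n\Lambda_p\ge\eps_0^{-2}$ is large, the theorem follows.
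\end{proof}

\section{Conclusion}

The truncated SVD of a matrix that grows in both dimensions can be updated deterministically, in one pass, with the error bound of Frequent Directions. The scheme keeps two exact one-sided projections and controls only what both of them miss. Its memory is optimal among deterministic one-pass schemes in every Schatten norm, up to a constant and the word length. The results are theoretical, and we have not compared the scheme with existing ones experimentally. Deletions and changes to existing entries are not covered.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\LARGE Supplementary Material\end{center}

\section*{Asymptotic complexity}

Steps 4 and 6 of Algorithm \ref{alg:main} cost $O(\ell(m+n))$ operations. A compression costs $O(\ell^2(m+n))$, and at least $\ell$ insertions precede each compression on a given side since the previous one. The amortized cost is therefore $O(\ell(m+n))$.

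For sparse data we postpone the multiplications by $T$, an idea used in \cite{Brand,Deng}. We keep the small matrices $RR^H$, $C^HC$ and $Z^HAW$ explicitly; they determine the arguments of $\mathtt{shrink}$. They can be updated in $O(\ell^2+\nnz(E))$ amortized operations from $RE^H$ and $EW$ for a row, or from $C^HE$ and $Z^HE$ for a column.

It remains to form these products. Let $\mathcal T=\left(\begin{smallmatrix}Z\\R^H\end{smallmatrix}\right)$, padded with zeros to $2\ell$ columns; the pair $W,C$ is handled in the same way. An insertion requires one product $\mathcal T^Hx$ with $\nnz(x)=\nnz(E)$. It also adds to $\mathcal T$ one term $yv^H$, with $\nnz(y)\le1+\nnz(E)$ and $v\in\CC^{2\ell}$. Keep these terms in groups whose sizes are distinct powers of two, and merge groups of equal size as in a binary counter. Each group stores its terms, the nonzero rows of their sum, and a pending right factor of order $2\ell$. With $\lambda=\log(m+n)$, there are $O(\lambda)$ groups and the costs are as follows.
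\begin{itemize}\itemsep0pt
\item A product $\mathcal T^Hx$ costs $O((\ell\,\nnz(x)+\ell^2)\lambda)$.
\item A compression changes only the pending factors. It costs $O(\ell^3\lambda)$, or $O(\ell^2\lambda)$ per insertion.
\item A merge applies the pending factors to the vectors $v$ and sums the terms again. This costs $O(\ell\,\nnz(y)+\ell^2)$ per term, and each term takes part in $O(\lambda)$ merges.
\end{itemize}
When the vectors $y$ hold more than $\ell(m+n)$ nonzeros in total, we fold all terms into one dense matrix, which has its own pending factor, and discard them. This costs $O(\ell)$ per discarded nonzero. Altogether an insertion costs $O((\ell\,\nnz(E)+\ell^2)\lambda)$ operations, amortized, and the memory is $O(\ell(m+n)\lambda)$.

\section*{Proofs}

\subsection*{Proof of Proposition \ref{pro:round}}

Scale so that $\|A\|=1$, put $\nu=m+n$, and use the notation of the proof of Theorem \ref{thm:main} with the stored $Z$ and $W$. There are at most $\nu$ insertions.

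Steps 4 and 6 pad the discrepancy $R-Z^HA'$ with zeros. A compression multiplies it by a contraction, and a perturbation adds at most $2\eta$ to its norm. Hence $\|R-Z^HA'\|\le2\nu\eta$ throughout, and likewise $\|C-A'W\|\le2\nu\eta$. The argument of $\mathtt{shrink}$, with negative eigenvalues set to zero, is thus within $O(\nu\eta)$ of its exact value. It follows that the $\ell$ leading squared singular values of $J(A)$ equal $\delta+O(\nu\eta)$. Therefore
\[
\|J(A)\|^2\le\delta+O(\nu\eta),\qquad\|J(K)\|_F^2\ge(\ell-k)\big(\delta-O(\nu\eta)\big).
\]
A perturbation changes each of $P$ and $Q$ by at most $2\eta$. Changing them one at a time, we see that $\|N(A)\|^2$ moves by at most $4\eta$, and $\|N(K)\|_F^2$ by at most $4\eta\|K\|_F^2\le4\nu\eta$. Summing over the run gives
\[
\|N(A)\|^2\le\Delta+O(\nu^2\eta),\qquad\Delta\le\|K\|_F^2/(\ell-k)+O(\nu^2\eta).
\]
Finally, $\|A-S-PAQ\|\le4\nu\eta$ and $\|PAQ\|\le\|N(A)\|\le1$. \qed

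\subsection*{Proof of Proposition \ref{pro:trunc}}

Write $\|M\|_{[j]}=\sum_{i\le j}\sigma_i(M)$. By Ky Fan's dominance theorem \cite{Bha} and the triangle inequality, it suffices to prove for every $j$ that
\begin{equation}\label{eq:fan}
\|A-S_k\|_{[j]}\le\|A-A_k\|_{[j]}+4\gamma\min(j,k).
\end{equation}
Weyl's inequality gives $\sigma_i(A-S_k)\le\sigma_{k+i}(S)+\gamma\le\sigma_{k+i}(A)+2\gamma$, which settles the case $j\le k$.

Let $j>k$. Let $U$ and $V$ hold the $k$ leading left and right singular vectors of $S$, and put $A_\perp=(I-UU^H)A(I-VV^H)$. Then
\[
A-S_k-A_\perp=UU^H(A-S)+(I-UU^H)(A-S)VV^H,
\]
and this matrix has nuclear norm at most $2k\gamma$. So $\|A-S_k\|_{[j]}\le\|A_\perp\|_{[j]}+2k\gamma$.

The singular vectors of $A_\perp$ that belong to nonzero singular values are orthogonal to $U$ and $V$, respectively. Append the leading ones, at most $j$ pairs, to $U$ and $V$. Ky Fan's maximum principle then gives
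\[
\operatorname{Re}\tr(U^HAV)+\|A_\perp\|_{[j]}\le\|A\|_{[k+j]}=\|A\|_{[k]}+\|A-A_k\|_{[j]}.
\]
Also $\operatorname{Re}\tr(U^HAV)\ge\|S\|_{[k]}-k\gamma\ge\|A\|_{[k]}-2k\gamma$. Hence $\|A_\perp\|_{[j]}\le\|A-A_k\|_{[j]}+2k\gamma$, and \eqref{eq:fan} follows. \qed

\subsection*{Proof of Lemma \ref{lem:collide}}

We use three known facts. Entropy, denoted $\mathcal H$, is measured in bits.
\begin{enumerate}\itemsep0pt
\item[(a)] There is an absolute constant $a\ge1$ such that a uniformly random $r\times n$ sign matrix with $r\le n$ has norm at most $a\sqrt n$ with probability at least $1/2$ \cite[Theorem 4.4.5]{Ver}.
\item[(b)] Every distribution $\mu$ on $\{\pm1\}^q$ has a coupling with the uniform distribution whose expected Hamming distance is at most $\sqrt{q(q-\mathcal H(\mu))}$ \cite{Mar}.
\item[(c)] If $x$ is uniform on $\{\pm1\}^q$ and $\mathcal K\subseteq\mathbb R^q$ is convex, then $\Pr[x\in\mathcal K]\Pr[\operatorname{dist}(x,\mathcal K)\ge u]\le e^{-u^2/16}$, where the distance is Euclidean \cite{Tal}.
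\end{enumerate}
Put $C_0=\lceil8a^2\rceil$, $h=C_0k$ and $q=hn$. We construct sign matrices $Y_\pm$ and then set $X_\pm=Y_\pm/\sqrt n$.

\emph{Rows that the scheme nearly forgets.}
Let $\Xi_1,\ldots,\Xi_t$ be independent and uniform on the $b\times n$ sign matrices of norm at most $a\sqrt n$, and let $\Xi$ be their vertical stack. Insert $\Xi$ row by row, and let $\omega=(\omega_1,\ldots,\omega_t)$ list the states at the ends of the blocks. A given $\omega$ occurs exactly when each $\Xi_i$ drives $\omega_{i-1}$ to $\omega_i$, where $\omega_0$ is the initial state. So the blocks remain independent given $\omega$. By (a),
\[
\mathcal H(\Xi\mid\omega)\ge t(bn-1)-ts\ge tbn-tbn/256.
\]
Split each block into $b/h$ groups of $h$ rows. By subadditivity of entropy, some group position has the following property: if $\Xi_i^\circ$ is the group of $\Xi_i$ in that position, then
\begin{equation}\label{eq:deficit}
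\sum_{i=1}^t\big(q-\mathcal H(\Xi_i^\circ\mid\omega)\big)\le tq/256.
\end{equation}

\emph{Planting a common signal.}
For each $\omega$ and $i$, fact (b) couples the law of $\Xi_i^\circ$ given $\omega$ with a uniform $h\times n$ sign matrix. Extend this to a coupling of the whole block $\Xi_i$ with that matrix. Let $\pi_{\omega,i}(\cdot\mid v)$ be the law of the block given that the uniform matrix equals $v$.

Now draw $\omega$, and independently draw a uniform $h\times n$ sign matrix $\Omega$. Given these, draw blocks $Y_{\pm,i}$ independently from $\pi_{\omega,i}(\cdot\mid\pm\Omega)$, and stack them into $Y_+$ and $Y_-$. Each $Y_{\pm,i}$ lies in the support of $\Xi_i$ given $\omega$. Hence both matrices lead to the state $\omega_t$, and $\|Y_\pm\|^2\le\sum_i\|Y_{\pm,i}\|^2\le a^2tn$. This proves (i).

\emph{The difference is large.}
Let $\zeta$ be the sum, over $i$ and both signs, of the Hamming distance between $Y_{\pm,i}^\circ$ and $\pm\Omega$. By (b), \eqref{eq:deficit} and the Cauchy--Schwarz inequality, $\mathbb E\,\zeta\le2\cdot tq/16$. So $\zeta\le tq/2$ with probability at least $3/4$. In that case
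\[
\Big\langle\sum_{i=1}^t(Y_{+,i}^\circ-Y_{-,i}^\circ),\ \Omega\Big\rangle=2tq-2\zeta\ge tq.
\]
The sum on the left equals $\sqrt t\,L^H(Y_+-Y_-)$ for an $r\times h$ matrix $L$ with orthonormal columns, and $\|\Omega\|_F^2=q$. Therefore
\[
thn\le\|L^H(Y_+-Y_-)\|_F^2\le\sum_{i\le h}\sigma_i(Y_+-Y_-)^2\le4a^2ktn+h\,\sigma_k(Y_+-Y_-)^2.
\]
Since $h\ge8a^2k$, we get $\sigma_k(Y_+-Y_-)^2\ge tn/2$, which implies (ii).

\emph{The rest of the spectrum stays flat.}
Each value of the uniform matrix has probability $2^{-q}$, so $\pi_{\omega,i}(x\mid v)\le2^q\Pr[\Xi_i=x\mid\omega]$. Multiplying over $i$ and averaging over $\omega$ and $\Omega$ gives $\Pr[Y_\pm=x]\le2^{tq}\Pr[\Xi=x]$. By (a), the law of $Y_\pm$ is thus at most $2^{tq+t}\le4^{tq}$ times the uniform law on $r\times n$ sign matrices.

Apply (c) to $\mathcal K=\{M:\|M\|\le a\sqrt n\}$ with $u=9\sqrt{tq}$. Together with (a), this gives for each sign
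\[
\Pr[\operatorname{dist}(Y_\pm,\mathcal K)\ge u]\le4^{tq}\cdot2e^{-5tq}<1/8.
\]
With positive probability, then, (ii) holds and both distances are less than $u$. Fix such an outcome. Each $X_\pm$ is a sum $M_1+M_2$ with $\|M_1\|\le a$ and $\|M_2\|_F\le9\sqrt{C_0kt}$, and (i) gives $\|M_2\|\le2a\sqrt t$. For $p\ge2$,
\[
\Sp{M_1}\le ar^{1/p},\qquad\Sp{M_2}\le\|M_2\|_F^{2/p}\|M_2\|^{1-2/p}\le9\sqrt{C_0}\,k^{1/p}\sqrt t.
\]
This is (iii) with $C_1=9\sqrt{C_0}$. \qed

\subsection*{Proof of Lemma \ref{lem:border}}

Write $\opt(M)=\Sp{M-M_k}$. This is the distance from $M$ to the matrices of rank at most $k$, so it is unitarily invariant and $1$-Lipschitz in the Schatten $p$-norm. Let $|(u,x)|_p$ denote the $\ell_p$ norm of a pair of numbers. Since $\gamma\le2\kappa$ and $C_2\ge4$, we have $\beta\ge2\kappa$.

\emph{A first-order expansion.}
Let $M=\left(\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\right)$ have norm at most $\kappa$, with $M_{11}$ square of order $j\le2k$. Put $\Pi=\diag(I_j,0)$ and $H=(M_{11}+M_{11}^H)/2$. We claim that
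\begin{equation}\label{eq:expand}
\big|\opt(\beta\Pi+M)-\opt\big(\diag(\beta I_j+H,\ M_{22})\big)\big|\le\eta:=C_3k^{1/p}\kappa^2/\beta
\end{equation}
for an absolute constant $C_3$. The matrices
\[
K_1=\begin{pmatrix}M_{11}-H&-M_{21}^H\\M_{21}&0\end{pmatrix},\qquad
K_2=\begin{pmatrix}0&M_{12}\\-M_{12}^H&0\end{pmatrix}
\]
are skew-Hermitian, of norm at most $2\kappa$ and rank at most $2j$. They satisfy $K_1\Pi+\Pi K_2=M-\diag(H,M_{22})$. Expanding the two unitary exponentials gives
\[
e^{-K_1/\beta}(\beta\Pi+M)e^{-K_2/\beta}=\diag(\beta I_j+H,\ M_{22})+F,\qquad\|F\|=O(\kappa^2/\beta).
\]
Each exponential differs from the identity by a matrix of rank at most $2j$, and $K_1\Pi+\Pi K_2$ has rank at most $2j$. So $F$ has rank at most $6j$, which proves \eqref{eq:expand}. We choose $C_2\ge32C_3$, so that $\eta\le k^{1/p}\gamma/32$.

\emph{The border.}
Let $U$ and $V$ hold the $k$ leading left and right singular vectors of $X_+-X_-$. Then $\Gamma=U^H(X_+-X_-)V$ is diagonal, with entries in $[\gamma,2\kappa]$. Put $X_0=(X_++X_-)/2$ and
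\[
A_\pm=\begin{pmatrix}X_\pm&\beta U\\\beta V^H&-V^HX_0^HU\end{pmatrix}.
\]
The appended rows and columns do not depend on the sign.

Change orthonormal bases as follows. On the left, take $U$, then the new row coordinates, then a complement $U_\perp$. On the right, take the new column coordinates, then $V$, then a complement $V_\perp$. In these bases $A_\pm=\beta\,\diag(I_{2k},0)+M^\pm$, where $\|M^\pm\|\le\kappa$ and
\[
M_{11}^\pm=\begin{pmatrix}0&U^HX_\pm V\\-V^HX_0^HU&0\end{pmatrix},\qquad
H^\pm=\pm\frac14\begin{pmatrix}0&\Gamma\\\Gamma&0\end{pmatrix},\qquad
M_{22}^\pm=U_\perp^HX_\pm V_\perp.
\]
In particular $\beta/2\le\sigma_{k+1}(A_\pm)\le\sigma_1(A_\pm)\le3\beta/2$, so $\opt(A_\pm)>0$. Put $x_\pm=\Sp{M_{22}^\pm}\le k^{1/p}\beta/2$. The matrix $\beta I+H^\pm$ has $k$ eigenvalues in $(0,\beta-\gamma/4]$. Removing the other $k$ and using \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:optupper}
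\opt(A_\pm)\le\big|\big(k^{1/p}(\beta-\gamma/4),\ x_\pm\big)\big|_p+\eta\le2k^{1/p}\beta.
\end{equation}

\emph{No approximation serves both signs.}
Let $\widehat A$ have rank at most $k$. Its kernel contains a $k$-dimensional subspace of the span of the first $2k$ coordinates. Let $O\in\CC^{2k\times k}$ be an orthonormal basis of that subspace. Since $H^-=-H^+$, we can fix the sign so that $\tr(O^HH^\pm O)\ge0$; we now drop it from the notation.

Complete $O$ to a unitary matrix of order $2k$, and use it as the basis of the first $2k$ coordinates on both sides. Partition $A-\widehat A$ after $k$ rows and $k$ columns.
\begin{itemize}\itemsep0pt
\item The first diagonal block is $\beta I_k+O^HM_{11}O$. Its trace has real part at least $k\beta$, so its Schatten $p$-norm is at least $k^{1/p}\beta$.
\item The second diagonal block is $\beta\,\diag(I_k,0)+M'$ minus a matrix of rank at most $k$. Here $\|M'\|\le\kappa$, and the trailing block of $M'$ is $M_{22}$. By \eqref{eq:expand} with $j=k$, and because $\beta-\kappa\ge\kappa$, its Schatten $p$-norm is at least $x-\eta$.
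\end{itemize}
Deleting the off-diagonal blocks does not increase a unitarily invariant norm. Hence
\[
\Sp{A-\widehat A}\ge\big|\big(k^{1/p}\beta,\ x\big)\big|_p-\eta.
\]
For $u>x$, the function $u\mapsto|(u,x)|_p$ has derivative at least $1/2$, for every $1\le p\le\infty$. Since $k^{1/p}(\beta-\gamma/4)\ge x$, comparison with \eqref{eq:optupper} gives
\[
\Sp{A-\widehat A}-\opt(A)\ \ge\ \frac{k^{1/p}\gamma}{8}-2\eta\ \ge\ \frac{k^{1/p}\gamma}{16}\ \ge\ \frac{\gamma}{32\beta}\,\opt(A).
\]
This proves the lemma. \qed

\end{document}
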